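# Small Populations Suffice in the Dueling Bandit Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimation of distribution algorithm can keep a statistic for every arm of a bandit, whereas an evolutionary algorithm remembers only the arms that it stores. We determine what this restriction costs in the Dueling Bandits setting, with no assumption on the preferences. As a Condorcet winner need not exist, the goal is an ε-approximate von Neumann winner: a distribution that no arm beats with advantage more than ε.

We show that, up to logarithmic factors, the restriction costs nothing. An evolutionary algorithm that stores Õ(min{n, 1/ε²}) of the n arms finds such a distribution with Õ(n/ε²) duels. The number of duels is optimal even among algorithms with unlimited memory, and the storage is what is needed just to hold the answer. As a consequence, an n × n zero-sum game can be solved to accuracy ε in time Õ(n/ε²) and working space Õ(1/ε²) simultaneously. Earlier methods with this running time keep n weights, and earlier small-space techniques lose at least a factor 1/ε in time.

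## 1 Introduction

Search heuristics differ in how they remember what they have seen. An estimation of distribution algorithm (EDA) accumulates evidence in a probabilistic model. An evolutionary algorithm (EA) keeps some individuals and forgets the others.

Brandt, Hammer, Kötzing and Sander [6] compared the two approaches on *Dueling Bandits*, where an algorithm learns about n arms from noisy pairwise comparisons. They showed that the (1+1) EA concentrates on a Condorcet winner only if that arm almost never loses or if duels are repeated. An EDA with one pheromone value per arm does much better, and they attribute this to its accumulation of evidence. This raises a question about the two classes of algorithms: **does efficient learning from duels require a statistic for every arm, or can a small population do as well?**

For totally ordered arms, constantly many stored arms are known to suffice [2]. The question is harder when preferences are cyclic, since an arm that is useless now may be essential once the population has changed. The standard target is then the *von Neumann winner* [9], or maximal lottery [10]. It always exists, and it equals the Condorcet winner when there is one.

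Urn processes that approach this target were studied in [5, 17], with convergence guarantees for urns that are large relative to the number of arms. Run time analyses of coevolution, such as [4, 19], concern pure strategies in structured games.

The known ways to find an ε-approximate von Neumann winner with Õ(n/ε²) queries keep a weight for every arm [9, 13]. Space can be saved by recomputing the weights from the history of play. Clarkson, Hazan and Woodruff [8] did this for the related problem of linear classification, obtaining space Õ(1/ε²) while raising the factor ε⁻² in the time to ε⁻⁴. Combining such recomputation with the Õ(1/ε)-round sampling scheme of Gao, Ji, Li and Wang [12] gives Õ(n/ε³) queries when matrix entries are exact. We know of no better bound for space polynomial in 1/ε and log n. Generic low-memory online learning does not provide one, since Peng and Rubinstein [22] showed that it needs about √n memory against an adaptive opponent.

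| Method | Queries | Space |
|---|---|---|
| One weight per arm [9, 13] | Õ(n/ε²) | Õ(n) |
| Recomputing the weights, as in [8] | Õ(n/ε⁴) | Õ(1/ε²) |
| Recomputing in the rounds of [12] | Õ(n/ε³) | Õ(1/ε²) |
| **Theorem 4.1** | **Õ(n/ε²)** | **Õ(min{n, 1/ε²})** |
| Lower bounds for duels and for holding the answer (Theorem 6.1) | Ω(n/ε²) | Ω(min{n, 1/ε²}) |

In Section 3 we observe that the (1+1) EA can fail completely on cyclic preferences, however often its duels are repeated.

Section 4 contains the main result, Theorem 4.1. Our EA obtains arms only by random mutation and never inspects their names. The theorem holds for every fixed mutation distribution, even on an infinite search space. It rests on three observations.

1. An arm cannot accumulate much advantage while it is in the population. It is therefore enough to catch each dangerous arm once.
2. Among the arms whose advantage crosses a given level, it is enough to keep a small random sample. At most half of them then reach the next level.
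3. Advantage gained over a short period can be tested cheaply. Few arms pass this test, so we can afford to evaluate those accurately.

The components have precedents. The hall of fame is due to Rosin and Belew [23], and populations layered by quality appear in [16]. Our selection step is the self-play of Grigoriadis and Khachiyan [13], with a lower bound on the weights in the spirit of [14]. Combining a random sample with a retained pool of violators goes back to Clarkson [7] and is also used in [22]. The analysis uses sparse strategies [1], sample compression [20], and the robustness of reservoir sampling to adaptive inputs [3]. What is new is the layering by record advantage, together with the test at all time scales that makes it affordable.

In Section 5 we derive the result for zero-sum games, and in Section 6 we prove the lower bounds.

## 2 Methods and Tools

We write $[a..b]=\{a,\dots,b\}$ and $(a,b]=\{a+1,\dots,b\}$. The notation Õ hides factors polylogarithmic in n, 1/ε and the inverse failure probability.

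We use the maximal form of the Azuma–Hoeffding inequality [15].

**Lemma 2.1.** *Let $(X_r)$ be a martingale with $X_0=0$. Suppose that, given the past, its r-th increment lies in an interval of length $2c_r$, where the constants $c_r$ satisfy $\sum_r c_r^2\le N$. Then, for all $L>0$,*
$$\Pr\Big[\max_r|X_r|\ge\sqrt{2NL}\Big]\le 2e^{-L}.$$

We also use two bounds of Chernoff type (see [21, Theorem 4.4] for the second).

**Lemma 2.2.** *Let X be a sum of independent indicator variables. Then $\Pr[X=0]\le e^{-\mathrm E[X]}$, and $\Pr[X\ge s]\le 2^{-s}$ for all $s\ge 6\,\mathrm E[X]$.*

## 3 Stochastic Queries: the (1+1) EA

**Definition 3.1 (Von Neumann Winner Search).** Let S be a finite or countable set of arms, and let $A\colon S\times S\to[-1,1]$ satisfy $A(i,j)=-A(j,i)$. The query Duel(i,j) returns +1 with probability $(1+A(i,j))/2$ and −1 otherwise, independently of earlier queries. For a distribution p on S, let
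$$A(i,p)=\sum_j A(i,j)\,p_j .$$
We call p an *ε-winner* if $A(i,p)\le\varepsilon$ for all $i\in S$. The goal is to find an ε-winner.

In the notation of [6], $A(i,j)=2M(i,j)-1$ for $i\ne j$. For finite S, a 0-winner exists by the minimax theorem. If some arm beats every other arm with probability at least $1/2+\Delta$, then every ε-winner gives it mass at least $1-\varepsilon/(2\Delta)$. The problem thus extends Condorcet winner search.

The (1+1) EA of [6] lets its incumbent duel a uniformly random challenger and keeps the winner. Its boosted version decides by the majority of several duels.

**Proposition 3.2.** *For every odd $n\ge3$ there is an instance with n arms on which the stationary distribution π of the (1+1) EA, boosted or not, satisfies $\max_i A(i,\pi)\ge 1-6/(n+3)$.*

*Proof.* Let $n=2c+1$. Take one rock, c papers and c scissors. Rock always beats scissors, scissors always beat paper, and paper always beats rock. Duels within a class are fair.

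With or without boosting, the class of the incumbent is a Markov chain. It moves from rock to paper with probability c/n, from paper to scissors with probability c/n, and from scissors to rock with probability 1/n. The stationary masses of rock, paper and scissors are therefore in the ratio $1:1:c$. Hence $A(\text{rock},\pi)=(c-1)/(c+2)=1-6/(n+3)$. ∎

## 4 Stochastic Queries: the Hall-of-Fame EA

The algorithm draws arms from a fixed *mutation distribution* ν on S. Its inputs are an integer $n\ge2$ and $\varepsilon,\delta\in(0,1/2]$. The setting of [6] is the case in which ν is uniform on n arms.

Let $J=\lfloor\log_2 n\rfloor+1$. For a power of two R, put
$$N=R^2,\qquad D=1+\log_2R,\qquad L=\lceil\ln(4nN^3/\delta)\rceil .$$
Fix R as the smallest power of two with $R\ge 48DJ\sqrt L/\varepsilon$. The remaining parameters are as follows.

| Parameter | Role |
|---|---|
| $\eta=\sqrt L/R$ | selection strength |
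| $B=4R\sqrt L$ | error tolerance |
| $H=12DB$ | height of a layer |
| $k=96QNL$, where $Q=14D^2$ | capacity of a layer |
| $\mu=(J+1)k$ | maximal population size |
| $m=nL$ | challengers per window |

By the choice of R,
$$JH\le\varepsilon N,\qquad \eta\le 1/2,\qquad L\le N,\qquad \sqrt{2NL}+R<B. \tag{1}$$

Let $\Lambda=\ln(n/(\varepsilon\delta))$. A power of two near $C\Lambda^{5/2}/\varepsilon$ satisfies the condition on R when C is a large absolute constant. Therefore
$$J,D,L=O(\Lambda),\qquad N=O(\Lambda^5/\varepsilon^2),\qquad \mu=O(\Lambda^9/\varepsilon^2). \tag{2}$$

An *individual* is a copy of an arm with a positive integer weight. The population consists of layers $0,\dots,J$. The algorithm runs for N generations, and in generation t it appends an arm $x_t$ to its *hall of fame*.

For $\ell\in\{1,2,4,\dots,R\}$, the *windows of width ℓ* are the $R/\ell$ consecutive intervals of length $\ell R$ that partition $[1..N]$. There are D widths and $2R-1$ windows in total.

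For an arm i and a window I of width ℓ, the procedure **Trial**(i, I) cuts I into $\ell^2$ consecutive blocks of length $R/\ell$ and starts with score 0. For each block in order, it picks a position s uniformly from the block and adds $(R/\ell)\cdot\mathrm{Duel}(i,x_s)$ to the score. It returns the largest score seen, including the initial 0. A trial costs $\ell^2$ duels.

> **Algorithm 1: Hall-of-Fame EA**
>
> 1. Fill layer 0 with k draws from ν, each of weight 1. The other layers are empty.
> 2. For $t=1,\dots,N$:
>    - **Selection.** Choose an individual with probability proportional to its weight, and let $x_t$ be its arm. For every individual e, with arm $i_e$ and weight $w_e$, set $w_e\leftarrow\lceil w_e(1+\eta\,\mathrm{Duel}(i_e,x_t))\rceil$.
>    - For every window $I=(a,b]$ with $b=t$, repeat the following m times.
>      - **Mutation.** Draw a *challenger* i from ν, together with a *key* that is uniform in [0,1].
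>      - **Trial.** If $\mathrm{Trial}(i,I)<4B$, discard the challenger.
>      - **Replay.** Otherwise let i duel each of $x_1,\dots,x_b$ once. Let $\hat Z_u$ be the maximum, over $s\in[0..u]$, of the sum of the first s outcomes. Let $j=\lceil(\hat Z_b-B)/H\rceil$.
>      - **Replacement.** If $\hat Z_b-\hat Z_a\ge3B$ and $j\le J$, insert the challenger into layer j with weight 1. Otherwise discard it. If a layer now has $k+1$ members, delete its member with the largest key.
> 3. Return the empirical distribution p of $x_1,\dots,x_N$.

An inserted challenger has $\hat Z_b\ge3B$ and hence $j\ge1$, so the members of layer 0 never change.

If $m\le\mu$, which we call the *small case*, we instead fill layer 0 with m draws and perform only the selection steps. The hall of fame is then stored as one counter per individual. In both cases, at most $\min\{m,\mu\}$ individuals take part in any selection step.

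**Theorem 4.1.** *For all S, A and ν, the Hall-of-Fame EA stores $O(\min\{n\Lambda,\ \Lambda^9/\varepsilon^2\})$ arms and numbers. With probability at least $1-\delta$, all of the following hold.*

1. *It makes at most $17mN=O(n\Lambda^6/\varepsilon^2)$ duels.*
2. *Every arm i with $\nu(i)\ge1/n$ satisfies $A(i,p)\le\varepsilon$.*
3. *The arms i with $A(i,p)>\varepsilon$ have total ν-mass at most $\mu/n$.*

*In particular, if ν is uniform on n arms, then p is an ε-winner.*

For the proof, define the *gain* and the *record* of an arm i at time $t\in[0..N]$ by
$$G_t(i)=\sum_{s=1}^tA(i,x_s),\qquad Z_t(i)=\max_{0\le u\le t}G_u(i).$$
The record starts at 0, is nondecreasing, and grows by at most 1 per generation. Since $A(i,p)=G_N(i)/N$, it suffices to bound $Z_N(i)$ by εN. The *rise* of i in a window $I=(a,b]$ is
$$\rho_I(i)=\max_{a\le u\le b}\big(G_u(i)-G_a(i)\big).$$
Because $G_a\le Z_a$, we have
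$$Z_b(i)-Z_a(i)\le\rho_I(i). \tag{3}$$

### 4.1 Members of the population

We first show that an arm gains little while a copy of it is in the population.

**Lemma 4.2.** *With probability at least $1-3mN^2e^{-L}$, all weights stay at most $e^L$ and the following holds. Whenever an individual with arm i takes part in the selection steps of all generations in an interval $(a,b]$, we have $G_b(i)-G_a(i)\le B$.*

*Proof.* Let $W_t$ be the total weight just after the selection step of generation t, with $W_0=0$. Newcomers have weight 1, so the total weight W just before this step is at most $W_{t-1}+m$. Given the population at that moment, the expected change of the total weight before rounding is
$$\frac{\eta}{W}\sum_{e,f}w_ew_fA(i_e,i_f)=0,$$
since A is antisymmetric. Rounding adds at most m. Hence $\mathrm E[W_t]\le2mN$ for all t. By Markov's inequality, all $W_t$ are at most $e^L$ except with probability $2mN^2e^{-L}$.

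Fix $a\in[0..N-1]$ and an individual present at the start of generation $a+1$. Let i be its arm and $\xi_t$ its duel outcome in generation t. The partial sums of $\xi_t-A(i,x_t)$ over $t>a$, stopped when the individual is deleted, form a martingale. By Lemma 2.1 and a union bound, all these martingales stay below $\sqrt{2NL}$ in absolute value, except with probability $2mNe^{-L}\le mN^2e^{-L}$.

Assume both events, and let the individual take part in generations $a+1,\dots,b$. Its weight is at least 1 at the start, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Therefore
$$e^L\ge\prod_{t=a+1}^b(1+\eta\xi_t)\ge\exp\Big(\eta\sum_{t=a+1}^b\xi_t-\eta^2N\Big).$$
As $\eta^2N=L$, we get $\sum_t\xi_t\le2R\sqrt L$. Thus $G_b(i)-G_a(i)\le(2+\sqrt2)R\sqrt L\le B$. ∎

### 4.2 Testing the challengers

In Sections 4.2 and 4.3 we assume $m>\mu$, so that $m\ge k\ge2N$.

The algorithm makes exactly $K=k+(2R-1)m$ draws from ν. Call them $z_1,\dots,z_K$. It is fixed in advance which indices belong to layer 0 and which belong to each window. The draws and their keys are mutually independent. Moreover,
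$$K\le2Rm\le 2nRN<e^L/2. \tag{4}$$

**Lemma 4.3.** *With probability at least $1-4Ke^{-L}$, every call Trial(i, I) returns a value within B of $\rho_I(i)$, and every replay of an arm i satisfies $|\hat Z_u-Z_u(i)|\le B$ for all $u\le b$.*

*Proof.* Condition on the run up to the start of a trial in a window $(a,b]$ of width ℓ. The score after r blocks, minus $G_{a+rR/\ell}(i)-G_a(i)$, is a martingale in r. Lemma 2.1 applies with $c_r=R/\ell$, since $\ell^2(R/\ell)^2=N$. So the error at all block ends is below $\sqrt{2NL}$, except with probability $2e^{-L}$. Restricting the maximum in $\rho_I(i)$ to a and the block ends changes it by at most R. By (1), the total error is below B.

For a replay, apply Lemma 2.1 with $c_r=1$. There are at most K trials and K replays. ∎

A replay is much more expensive than a trial in a narrow window. The next lemma shows that replays are correspondingly rare. The hall of fame depends on the draws, so we take a union bound over short lists of indices that describe it.

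**Lemma 4.4.** *Outside an event of probability at most $2Re^{-L}$, the conclusions of Lemmas 4.2 and 4.3 imply that the algorithm makes at most $17mN$ duels.*

*Proof.* Fix a window I of width ℓ and let $\theta=\ell^2/N$. For a list $\sigma\in[1..K]^{\ell^2}$, define
$$f_\sigma(i)=\max_{0\le r\le\ell^2}\ \frac R\ell\sum_{s=1}^rA(i,z_{\sigma_s}),\qquad U_\sigma=\{i\in S:f_\sigma(i)>2B\}.$$
Call σ *bad* if no member of layer 0 lies in $U_\sigma$, but more than $7\theta m$ challengers of I do.

Fix σ and condition on the draws listed in it. This fixes $U_\sigma$, and the unlisted draws remain independent with distribution ν. There are two cases.

- Suppose $\nu(U_\sigma)\ge\theta$. Layer 0 contains at least k/2 unlisted draws. They all miss $U_\sigma$ with probability at most $e^{-\theta k/2}\le e^{-2\ell^2L}$.
- Suppose $\nu(U_\sigma)<\theta$. At most $\ell^2\le\theta m$ challengers are listed. If σ is bad, at least $6\theta m$ unlisted challengers of I lie in $U_\sigma$. By Lemma 2.2, this has probability at most $2^{-6\theta m}\le e^{-2\ell^2L}$.

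By (4) there are at most $e^{\ell^2L}$ lists. So, except with probability $2Re^{-L}$, no window has a bad list.

Now fix a run that has no bad list and satisfies the conclusions of Lemmas 4.2 and 4.3. Choose one uniformly random position in each block of I. The hall of fame consists of drawn arms, so these positions give a list σ. The martingale argument of Lemma 4.3, with each duel replaced by its mean, shows that each fixed arm i satisfies
$$|f_\sigma(i)-\rho_I(i)|<B$$
except with probability $2e^{-L}$. By (4), there is a list σ for which this holds for all of $z_1,\dots,z_K$ at once.

Members of layer 0 have rise at most B by Lemma 4.2, so they lie outside $U_\sigma$. Challengers that pass the trial have rise at least 3B by Lemma 4.3, so they lie in $U_\sigma$. As σ is not bad, at most $7\theta m$ challengers of I get a replay.

The window therefore costs at most $m\ell^2+7\theta mN=8m\ell^2$ duels. All windows together cost at most
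$$\sum_{\ell}\frac R\ell\cdot8m\ell^2=8mR(2R-1)\le16mN .$$
The selection steps cost at most mN more. ∎

### 4.3 The layers

Gains and records are defined for any sequence $h\in S^N$ in place of the hall of fame. For such a sequence and $j\in[0..J]$, let
$$V_j=\{i\in S:Z_N(i)>jH\},\qquad v_j=\nu(V_j).$$
For $j\in[1..J]$ and a window $I=(a,b]$, let
$$X_{j,I}=\{i\in S:\ Z_b(i)-Z_a(i)\ge B,\ \ (j-1)H<Z_b(i)\le jH+2B\},$$
$$Y_{j,I}=\{i\in V_j:\ Z_b(i)-Z_a(i)\ge5B,\ \ Z_a(i)\ge(j-1)H,\ \ Z_b(i)\le jH-B\}.$$
These sets depend only on h. The first contains every arm that can enter layer j in window I. The arms of the second must enter it if they are drawn.

**Lemma 4.5.** *Let h be the hall of fame of a run that satisfies the conclusion of Lemma 4.3. Every challenger of I that is inserted into layer j lies in $X_{j,I}$. Every challenger of I that lies in $Y_{j,I}$ is inserted into layer j.*

*Proof.* Insertion into layer j requires $\hat Z_b-\hat Z_a\ge3B$ and $(j-1)H<\hat Z_b-B\le jH$. Both estimates are accurate to within B, which gives the first claim.

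Let $i\in Y_{j,I}$. By (3) its rise is at least 5B, so it passes the trial. Its replay gives $\hat Z_b-\hat Z_a\ge3B$. Finally,
$$(j-1)H<Z_b(i)-2B\le\hat Z_b-B\le Z_b(i)\le jH,$$
so it is assigned to layer j. ∎

An arm that crosses a layer has at least one opportunity to enter it, and no arm has many.

**Lemma 4.6.** *For every $h\in S^N$ and $j\in[1..J]$, the following hold.*

1. *Each $X_{j,I}$ is contained in $V_{j-1}$, and each arm lies in $X_{j,I}$ for at most Q windows I.*
2. *Each arm of $V_j$ lies in $Y_{j,I}$ for at least one window I.*

*Consequently, $\sum_I\nu(X_{j,I})\le Qv_{j-1}$ and $\sum_I\nu(Y_{j,I})\ge v_j$.*

*Proof.* The inclusion in the first claim follows from $Z_N\ge Z_b$. Fix an arm i and a width, and consider in order the windows I of this width with $i\in X_{j,I}$. The records of i at their right ends increase by at least B each time. They all lie in a half-open interval of length $H+2B=(12D+2)B$. So there are at most $12D+2\le14D$ such windows. Summing over the D widths proves the first claim.

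Let $i\in V_j$. Let a be the smallest multiple of R in $[0..N]$ with $Z_a(i)\ge(j-1)H$, and let b be the largest with $Z_b(i)\le jH-B$. Then $Z_a(i)\le(j-1)H+R$. Since $Z_N(i)>jH$, we have $b<N$ and $Z_b(i)>jH-B-R$. Hence
$$Z_b(i)-Z_a(i)>H-B-2R\ge H-2B\ge10DB .$$
The maximal windows contained in $(a,b]$ partition it, and there are at most two of each width. In one of these at most 2D windows, the record of i grows by at least 5B. For this window I, we have $i\in Y_{j,I}$. ∎

Call $j\in[1..J]$ *critical* for h if $v_j>v_{j-1}/2$. In that case $v_{j-1}\ge v_j>0$, and we set
$$q_j=\min\Big\{1,\ \frac{k}{12Qm\,v_{j-1}}\Big\}.$$
A challenger of a window I whose key is at most $q_j$ is an *X-challenger* if its arm lies in $X_{j,I}$. It is a *Y-challenger* if its arm lies in $Y_{j,I}$.

**Lemma 4.7.** *With probability at least $1-2Je^{-L}$, the following hold for every $h\in\{z_1,\dots,z_K\}^N$ and every j that is critical for h.*

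1. *There are at most k X-challengers in total.*
2. *If $q_j<1$, there is at least one Y-challenger.*

*Proof.* Fix j and a list $\sigma\in[1..K]^N$, and let $h=(z_{\sigma_1},\dots,z_{\sigma_N})$. Condition on the draws listed in σ. This fixes all the sets defined above. Suppose that j is critical. Among the unlisted challengers, the numbers of X-challengers and of Y-challengers are sums of independent indicators.

By Lemma 4.6, the expected number of unlisted X-challengers is at most
$$mq_j\cdot Qv_{j-1}\le k/12 .$$
By Lemma 2.2, there are fewer than k/2 of them, except with probability $2^{-k/2}\le e^{-2NL}$. The listed draws add at most $N\le k/2$.

Every window has at least m/2 unlisted challengers. If $q_j<1$, Lemma 4.6 shows that the expected number of unlisted Y-challengers is at least
$$\frac m2\,q_jv_j\ge\frac{mq_jv_{j-1}}4=\frac k{48Q}=2NL .$$
So one exists, except with probability $e^{-2NL}$.

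A union bound over the J layers and the at most $e^{NL}$ lists finishes the proof. ∎

We can now prove the main result.

*Proof of Theorem 4.1.* The storage bound follows from (2) and $N\le\mu$, since trials and replays need only a constant number of counters. Call an arm i *visible* if $\nu(i)\ge1/n$. There are at most n visible arms. Each is missed by m draws with probability at most $e^{-m/n}=e^{-L}$.

In the small case, layer 0 contains all visible arms except with probability $ne^{-L}$. Lemma 4.2 then gives $G_N(i)\le B\le\varepsilon N$ for each of them. The algorithm makes mN duels, and the third claim is trivial because $\mu/n\ge1$. The failure probability is at most $(3mN^2+n)e^{-L}\le4nN^3e^{-L}\le\delta$.

Now let $m>\mu$. Assume the conclusions of Lemmas 4.2, 4.3, 4.4 and 4.7. Assume also that every visible arm occurs among the challengers of every window. Using $m\le nN$ and (4), these assumptions fail with probability at most
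$$\big(3mN^2+4K+2R+2J+2Rn\big)e^{-L}\le4nN^3e^{-L}\le\delta .$$
The first claim is Lemma 4.4.

Let h be the hall of fame of the run. By (1), every arm with $A(i,p)>\varepsilon$ lies in $V_J$. Suppose that the second or third claim fails. Then $V_J$ contains a visible arm, or $v_J>\mu/n$. In both cases $v_J\ge1/n>2^{-J}$. Since $v_0\le1$, some $j\in[1..J]$ is critical.

*There is a Y-challenger for this j.* If $q_j<1$, this is Lemma 4.7. If $q_j=1$, then
$$v_J\le v_{j-1}\le\frac k{12Qm}<\frac\mu n,$$
so $V_J\subseteq V_j$ must contain a visible arm. By Lemma 4.6, this arm lies in some $Y_{j,I}$. It occurs among the challengers of I, and its key is at most $1=q_j$.

*This challenger is never deleted.* Let i be its arm and $I=(a,b]$ its window. By Lemma 4.5, it is inserted into layer j in generation b. It could be deleted only if layer j held $k+1$ individuals with keys at most $q_j$. By Lemma 4.5 they would all be X-challengers, contradicting Lemma 4.7.

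The challenger thus takes part in all selection steps after generation b. Lemma 4.2 gives $G_u(i)\le G_b(i)+B$ for all $u\ge b$. Therefore
$$Z_N(i)\le Z_b(i)+B\le jH .$$
This contradicts $i\in Y_{j,I}\subseteq V_j$. ∎

## 5 Deterministic Queries: Zero-Sum Games

Let $C\in[-1,1]^{d_1\times d_2}$ be the payoff matrix of a zero-sum game. A pair of distributions (x, y) on the rows and columns is an *ε-equilibrium* if
$$\max_i(Cy)_i-\min_j(C^{\mathsf T}x)_j\le\varepsilon .$$
We use the symmetrization of Gale, Kuhn and Tucker [11]. Let $C'$ have the entries $(3+C_{ij})/4\in[1/2,1]$, and define an instance with $d_1+d_2+1$ arms by
$$A_C=\begin{pmatrix}0&C'&-\mathbf 1\\-C'^{\mathsf T}&0&\mathbf 1\\ \mathbf 1^{\mathsf T}&-\mathbf 1^{\mathsf T}&0\end{pmatrix}.$$
For a nonnegative vector x, let |x| be the sum of its entries.

**Lemma 5.1.** *Let $\varepsilon\le1/12$ and let $p=(x,y,z)$ be an ε-winner of $A_C$. Then $|x|,|y|>0$, and $(x/|x|,\,y/|y|)$ is a 48ε-equilibrium of C.*

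*Proof.* The three blocks of the inequality $A_Cp\le\varepsilon\mathbf 1$ give
$$\max_i(C'y)_i\le z+\varepsilon,\qquad\min_j(C'^{\mathsf T}x)_j\ge z-\varepsilon,\qquad|x|\le|y|+\varepsilon .$$
The first two imply $|y|\le2z+2\varepsilon$ and $z\le|x|+\varepsilon$. Substituting into $|x|+|y|+z=1$ gives $1\le3|y|+3\varepsilon$ and $1\le4|x|+5\varepsilon$. Hence $|y|\ge1/4$ and $|x|>0$.

Let $u=\max_i(C'y)_i/|y|$ and $v=\min_j(C'^{\mathsf T}x)_j/|x|\in[1/2,1]$. Then
$$u|y|\le v|x|+2\varepsilon\le v|y|+3\varepsilon,$$
so $u-v\le12\varepsilon$. Passing from $C'$ to C multiplies this gap by 4. ∎

In the next corollary, we count arithmetic operations, random draws and entry lookups at unit cost.

**Corollary 5.2.** *Given read-only access to $C\in[-1,1]^{d_1\times d_2}$, an ε-equilibrium can be computed with probability at least $1-\delta$ in time $\tilde O((d_1+d_2)/\varepsilon^2)$ and working space $\tilde O(1/\varepsilon^2)$.*

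*Proof.* Run Algorithm 1 on $A_C$ with uniform mutation and accuracy ε/48, and apply Lemma 5.1. A duel is simulated by one lookup and one biased coin. Choosing $x_t$ takes time linear in the population size, which is the number of duels in that selection step. With one heap per layer, a replacement takes time $O(\log k)$. The time is therefore within a logarithmic factor of the number of duels. ∎

The space bound does not rely on numbers of high precision. The weights are integers of O(L) bits by Lemma 4.2, and all scores are integers of absolute value at most N. The keys are used only in comparisons, which their first O(L) bits decide with high probability.

## 6 Lower Bounds

Both bounds of Theorem 4.1 are optimal up to logarithmic factors. The arguments are of a standard type (compare [18, Chapter 15] and [1]), and we include them for completeness.

**Theorem 6.1.** *Let $n\ge4$ and $0<\varepsilon\le1/12$.*

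1. *Suppose that an algorithm makes at most T duels and returns an ε-winner with probability at least 2/3 on every instance with n arms. Then $T\ge n/(144\varepsilon^2)$, regardless of its memory.*
2. *There is an instance with n arms on which every ε-winner has $\Omega(\min\{n,1/\varepsilon^2\})$ arms in its support.*

*Proof.* For the first claim, let $P_0$ be the law of the run when all duels are fair. Let $P_i$ be its law when $A(i,j)=4\varepsilon$ for all $j\ne i$ and all duels not involving i are fair. In the latter instance, an ε-winner has $p_i\ge3/4$. Let $E_i$ be the event that the output satisfies this inequality. The events $E_i$ are disjoint.

Let $T_i$ be the expected number of duels involving i under $P_0$, so that $\sum_iT_i\le2T$. By the chain rule for relative entropy,
$$\mathrm{KL}(P_0\,\|\,P_i)\le-\tfrac12\ln(1-16\varepsilon^2)\,T_i\le16\varepsilon^2T_i .$$
Pinsker's inequality gives $2/3\le P_i(E_i)\le P_0(E_i)+\sqrt{8\varepsilon^2T_i}$. Averaging over i and using concavity yields $2/3\le1/n+4\varepsilon\sqrt{T/n}$, which proves the claim.

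For the second claim, let $d=4^r$ be the largest power of four with $3d+1\le n$, so that $d\ge n/12$. Let F be the r-th Kronecker power of the 4 × 4 matrix with −1 on the diagonal and +1 elsewhere. Then $F^{\mathsf T}F=dI$, and every row of F sums to $\sqrt d$. Let C consist of F stacked on top of −F. Take the instance $A_C$, padded to n arms with copies of its last arm.

Consider an ε-winner with support size s. Merging the copies and applying Lemma 5.1 gives a 48ε-equilibrium (x, y) of C in which y has at most s nonzero entries. We have
$$\max_i(Cy)_i=\|Fy\|_\infty\ge\|Fy\|_2/\sqrt d=\|y\|_2\ge1/\sqrt s .$$
Averaging over the columns shows that $\min_j(C^{\mathsf T}x)_j\le1/\sqrt d$. Hence $1/\sqrt s\le1/\sqrt d+48\varepsilon$, and so $s\ge\frac14\min\{d,(48\varepsilon)^{-2}\}$. ∎

## 7 Conclusion

We asked whether efficient search by duels needs a statistic for every arm. For finding an approximate von Neumann winner, it does not. On every preference matrix, an EA that stores little more than a worst-case answer attains the optimal worst-case number of duels, up to logarithmic factors. In this sense, the advantage of the EDA observed in [6] does not extend to a separation between EDAs and population-based search.

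Our algorithm was designed for the proof, and we have not optimized its constants or logarithmic factors. It would be interesting to know whether a standard coevolutionary algorithm with an archive achieves the same bounds. Also, the storage lower bound concerns algorithms that hold the support of their answer. If only one sample from an ε-winner is required, it remains open whether substantially fewer than 1/ε² stored arms suffice with Õ(n/ε²) duels.
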